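# Anisotropy and the Linear Rate of Dyadic Refinement for Superresolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Flinth and Weiss solve total variation regularized problems over measures on $[0,1]^d$ by subdividing the dyadic cells that contain maximizers of the dual certificate. For smooth data terms and non-degenerate solutions, they obtain an eventual linear rate with an unspecified constant. Under the same assumptions, we bound this constant from both sides in terms of the Hessian $H$ of the certificate. For one spike, a bit of accuracy asymptotically costs at most $7^dV$ iterations, where $V=(\lambda_{\max}(H)^d/\det H)^{1/2}$. In each fixed dimension $d\ge2$, the worst case attains this bound up to a constant factor. In terms of the condition number $\kappa$ of $H$, as $\kappa\to\infty$, the worst case is of order $\sqrt\kappa$ in the plane, and lies between $c_d\kappa^{d/2-4\sqrt d}$ and $7^d\kappa^{(d-1)/2}$ for $d\ge25$. These examples use specially constructed convex data terms. For least squares, we obtain a lower bound of order $\sqrt\kappa$ in every dimension $d\geq3$, again sharp in terms of $V$.

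## I. Superresolution and Dyadic Refinement

An astigmatic lens blurs a point source into an elongated spot, which need not be aligned with the pixels. The source is then easier to locate in some directions than in others. This paper asks what such anisotropy costs an algorithm that searches for the source with axis-parallel cubes.

Let $\Omega=[0,1]^d$ and $A\mu=(\int a_j\,d\mu)_{j=1}^m$. Sparse measures are recovered by solving
$$\min_{\mu\in\mathcal M(\Omega)}\|\mu\|_{\mathcal M}+f(A\mu).\tag{$\mathcal P$}$$
With $D(q)=-f^*(-q)$, the dual problem is
$$\max\{D(q):\ \|A^*q\|_\infty\le1\}.\tag{$\mathcal D$}$$
Restricting the measure and the constraint to a finite set $\Omega_k$ gives problems $(\mathcal P_k)$ and $(\mathcal D_k)$. We write $q_k$ for the solution of the latter and $\eta_k=A^*q_k$. In [1], $\Omega_k$ is the vertex set of a partition into closed dyadic cubes, updated as follows.

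**Refinement Rule**
1. Find the set $X_k$ of local maximizers of $|\eta_k|$ with value above $1$.
2. Split each cell that meets $X_k$ into its $2^d$ children.

Theorem II.2 of [1] states that, after an initial phase, $X_k$ stays within $\tau$ of the $s$ true sources once about $s(K+2^d)\log(1/\tau)$ iterations have passed. The constant $K$ is not specified. The later paper [3] proves linear convergence for a family of dyadic rules, also with an unspecified constant, and observes that dyadic subdivision cannot be superlinear. Linear rates for inserting the maximizers themselves are proved in [2], [4], and Newton steps give quadratic convergence [5].

The closest lower bounds we know concern Kelley's method [6, §3.3.2] and discretization in semi-infinite programming [7]. They are exponential in the number of decision variables, and do not address the asymptotic rate at a non-degenerate spike.

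In this paper, we show that the worst-case rate of the dyadic rule is governed by the anisotropy of the certificate. The effect comes from the cubes. Point insertion commutes with affine changes of variables, so for that method the Hessian at a single spike can be normalized to the identity.

## II. Main Results

We call a problem *regular* if it satisfies the assumptions of [1]:

1. $f$ is convex and bounded below, with a Lipschitz gradient.
2. The $a_j$ are of class $\mathcal C^2$.
3. $(\mathcal P)$ has a unique solution $\mu_*=\sum_{i=1}^s\alpha_i\delta_{\xi_i}$, with the $\xi_i$ interior to $\Omega$.
4. The certificate $\eta_*=A^*q_*$ satisfies $|\eta_*|<1$ off the support, and each $H_i=-\nabla^2|\eta_*|(\xi_i)$ is positive definite.

For a positive definite matrix $H$, put
$$\kappa(H)=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad V(H)=\Big(\frac{\lambda_{\max}^d}{\det H}\Big)^{1/2}\le\kappa(H)^{(d-1)/2}.$$
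Let $r_k=\inf(\mathcal P_k)-\inf(\mathcal P)$.

**Theorem II.1.** *For a regular problem, let $\Gamma=7^d\sum_iV(H_i)$. For every initial dyadic partition there is a constant $C$ such that $r_k\le C4^{-k/\Gamma}$, and every point of $X_k$ is within $C2^{-k/\Gamma}$ of the support.*

Thus a bit of accuracy asymptotically costs at most $\Gamma$ iterations. The amplitudes, the Lipschitz constant of $\nabla f$ and the conditioning of $A$ affect only $C$.

Conversely, call a run *$N$-slow* if, for some $c>0$ and all $k$, we have $r_k\ge c4^{-k/N}$ and $X_k$ contains a point at distance at least $c2^{-k/N}$ from the support. No initial phase can absorb such behavior.

In the next three theorems, the problem is regular, has one spike with Hessian $H$, and has at most $d+2$ measurement functions, all polynomials of degree at most two. The run starts from a fine uniform partition with one cell subdivided.

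**Theorem II.2.** *Let $d\ge2$ and $n=\lfloor d/2\rfloor$. For every integer $R\ge1$ there is a problem with $\kappa(H)\le(630R)^2$, $V(H)\le(630R)^n$ and an $R^n$-slow run.*

Hence the dependence on $V$ in Theorem II.1 is optimal in every fixed dimension $d\geq2$. In the plane, for $\kappa\ge630^2$, the worst cost per bit among one-spike problems with $\kappa(H)\le\kappa$ lies between $\sqrt\kappa/1260$ and $49\sqrt\kappa$.

From dimension three on, the dependence on $V$ is optimal already for least squares with noiseless data.

**Theorem II.3.** *There is an absolute constant $C$ such that, for every $d\ge3$ and odd $R\geq1$, some problem with $f(y)=\frac12|y-b|^2$ and $b=A(2\delta_\xi)$ has $\kappa(H)\le(CR)^2$, $V(H)\le CR$ and an $R$-slow run.*

As a function of $\kappa$, Theorem II.2 gives only about half of the exponent $(d-1)/2$. Our last result closes this gap to leading order in $d$.

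**Theorem II.4.** *For every $d\ge25$ there is $c_d>0$ such that, for all large $\kappa$, some problem with $\kappa(H)\le\kappa$ has an $N$-slow run with*
$$N\ge c_d\,\kappa^{d/2-4\sqrt d}.$$

Consequently, the constant $K$ of [1] admits no bound of the form $g(d)\kappa^{p}$ with $p$ independent of $d$.

**Remark 1.** In the examples, $q_k$ is unique and $X_k$ is one point in the interior of one cell. No tie-breaking is involved, and the lower bounds also apply to the algorithm of [3] with its ideal selection rule. If the $a_j$ must vanish on $\partial\Omega$, multiply them by a smooth cutoff with values in $[0,1]$ that equals $1$ near the spike. The runs are unchanged, because our certificates are nonnegative and reach $1$ only near the spike.

**Remark 2.** We do not determine the exact exponent of $\kappa$ for $d\ge3$. The data terms in Theorems II.2 and II.4 are constructed for the purpose, and we do not know whether least squares can force an exponent that grows with $d$.

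### A. Proof of the Upper Bound

The proof is a covering argument in the spirit of [2], [3], carried out in the metric of $H_i$.

Let $L$ be the Lipschitz constant of $\nabla f$. Then $D$ is upper semicontinuous and $1/L$-strongly concave. Strong duality gives $r_k=D(q_k)-D(q_*)$, which is nonincreasing. The vector $q_k$ maximizes $D$ over a convex set containing $q_*$, and $A\mu_*$ is a supergradient of $D$ at $q_*$. Therefore
$$\frac{|q_k-q_*|^2}{2L}\le r_k\le\langle A\mu_*,q_k-q_*\rangle\le\|\mu_*\|_{\mathcal M}\max_i\big(|\eta_k(\xi_i)|-1\big).\tag{1}$$
If some $X_k$ is empty, then $q_k=q_*$ from then on. Assume this never happens, so that $q_k\neq q_*$ for all $k$.

By (1), the $\eta_k$ are uniformly Lipschitz. Each cell is subdivided only once, so the sides of the cells subdivided at iteration $k$ tend to zero. One of these cells contains a global maximizer of $|\eta_k|$, whence $\|\eta_k\|_\infty\le1+o(1)$. Every cluster point of $(q_k)$ thus solves $(\mathcal D)$, and $q_k\to q_*$.

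Choose small balls around the $\xi_i$ such that, for $k\ge k_0$, they contain $X_k$ and
$$\tfrac56H_i\preceq-\nabla^2|\eta_k|\preceq\tfrac76H_i$$
on the $i$th ball. For large $k$, each ball contains exactly one critical point of $|\eta_k|$, at distance $O(|q_k-q_*|)$ from its center.

Let $i$ attain the maximum in (1), and let $c$ be the critical point near $\xi_i$. Since $|\eta_k(\xi_i)|>1$, we have $c\in X_k$. Choose a cell $\omega\ni c$, of side $h$. It is subdivided at this iteration, and lies in the ball if $k_0$ is large. It has a vertex within $h\sqrt d/2$ of $c$, at which $|\eta_k|\le1$. With $\lambda=\lambda_{\max}(H_i)$ and $|z|_{H_i}^2=z^TH_iz$, we obtain
$$\tfrac5{12}|c-\xi_i|_{H_i}^2\le|\eta_k(c)|-1\le\tfrac7{48}\lambda dh^2 .$$
This has two consequences. First, $r_k\le Ch^2$ by (1). Second, $\omega$ lies in the ellipsoid $|x-\xi_i|_{H_i}\le1.6\,h\sqrt{d\lambda}$.

The unit ball has volume at most $(2\pi e/d)^{d/2}$, so this ellipsoid has volume at most $7^dV(H_i)h^d$. Each value of $h$ therefore occurs in at most $\Gamma$ iterations after $k_0$. By iteration $k$, some $h\le2^{1-(k-k_0)/\Gamma}$ has occurred. Monotonicity of $r_k$ gives the first claim, and (1) gives the second. ∎

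## III. Construction of the Examples

When $H$ is ill-conditioned and not aligned with the axes, a slight tilt of the certificate moves its maximizer across many cells, while hardly changing which vertices are best. We use this to steer the maximizer through a long list of cells, each contributing a vertex only marginally better than those already known. The list is repeated at every scale.

### A. Cycles

Let $\mathbf 1=(1,\dots,1)$, and place the spike at $\xi=\frac13\mathbf 1$. We use reference coordinates, with
$$\tilde x=x-\tfrac23\mathbf 1,\qquad T(x)=2\cdot\mathbf 1-2x,\qquad h_j=-(-\tfrac12)^j,\qquad\varphi_j(x)=\xi+h_j\tilde x.$$
Then $\varphi_0(x)=\mathbf 1-x$ and $\varphi_{j+1}\circ T=\varphi_j$. Hence $\varphi_j(\mathbb Z^d)=2^{-j}\mathbb Z^d$ and $\varphi_j(2\mathbb Z^d)=2^{1-j}\mathbb Z^d$.

A *block* is a translate of $[0,2]^d$ by a vector of $2\mathbb Z^d$. A *cycle* of length $N$ consists of distinct blocks $\omega_1,\dots,\omega_N$ and points $c_1,\dots,c_N$ such that:

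- the unit cube $\omega_{N+1}:=T^{-1}\omega_1$ is contained in one of the blocks;
- $c_k\in\operatorname{int}\omega_{k+1}$ for $1\le k\le N$.

From here on, $k$ and $l$ index the cycle. Put
$$G_k=2\mathbb Z^d\cup\big(\mathbb Z^d\cap(\omega_1\cup\dots\cup\omega_k)\big).$$
A partition is *in state $(j,k)$* if its smallest cells are exactly the children of $\varphi_j(\omega_1),\dots,\varphi_j(\omega_k)$. Its vertices then lie in $\varphi_j(G_k)$, and include the images of all integer points of these blocks.

**Lemma III.1.** *Suppose the following holds for some $c>0$, all large $j$, and every partition in a state $(j,k)$. The objective error is at least $c4^{-j}$. Exactly one local maximizer exceeds $1$, it lies in $\varphi_j(\operatorname{int}\omega_{k+1})$, and it is at least $c2^{-j}$ from $\xi$. Then, for large $J$, any run starting in state $(J,1)$ is $N$-slow.*

*Proof.* For $k<N$, the only cell subdivided is $\varphi_j(\omega_{k+1})$ or an ancestor of it. The state stays $(j,k)$ for finitely many iterations and then becomes $(j,k+1)$. For $k=N$, the cube $\varphi_j(\omega_{N+1})=\varphi_{j+1}(\omega_1)$ is a cell of the partition, and subdividing it gives state $(j+1,1)$. Thus every value of $j$ occupies at least $N$ iterations. ∎

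### B. From a Cycle to a Problem

Let $Q$ be a positive definite quadratic form, with inner product $\langle\cdot,\cdot\rangle_Q$. Given a cycle, put
$$P_k(x)=Q(x-c_k)-\min_{x'\in G_k}Q(x'-c_k).$$
A *contact point* at step $k$ is an integer point of $\omega_1\cup\dots\cup\omega_k$ at which $P_k=0$.

Let $\nu_k$ be a probability measure on the contact points at step $k$, with barycenter $b_k$. We need two conditions.

**(M)** There are numbers $D_k$ with $D_l-D_k>\int P_k\,d\nu_l$ for all $k\ne l$.

**(S)** There is $\Psi>0$ with $|\langle\tilde c_k,\tilde b_l\rangle_Q+\Psi|\le\Psi/10$ for all $k,l$.

Put $\psi_k=D_k-\int Q(\tilde x)\,d\nu_k$. Expanding $P_k$ and using $\int P_k\,d\nu_k=0$ shows that (M) is equivalent to
$$\psi_l-\psi_k+2\langle\tilde c_k,b_l-b_k\rangle_Q>0\qquad(k\ne l).\tag{2}$$

**Lemma III.2.** *If (M) and (S) hold, there is a regular one-spike problem with $H$ proportional to the matrix of $Q$, and with an $N$-slow run.*

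*Proof.* We prescribe all iterates and then interpolate a data term, as in performance estimation [8].

Write $z$ for the displacement from $\xi$, and rescale $Q$ so that $Q(z)\le1/2$ on $\Omega$. The measurement functions are $(1,z,-Q(z))$. By (2) and (S), the $\psi_k$ differ by at most $2\Psi/5$. Adding a constant to all $D_k$, we arrange that $|\psi_k-\Psi|\le\Psi/5$. In particular, $D_k>0$.

For $\iota=(j,k)$ with $j$ large, let $\mu_\iota$ be the image of $\nu_k$ under $\varphi_j$, and set
$$E_\iota=h_j^2D_k,\qquad\eta_\iota=1-h_j^2\,P_k\circ\varphi_j^{-1}.$$
Then $\eta_\iota=A^*q_\iota$, where $q_\iota=q_*+O(|h_j|)$ and $q_*=(1,0,1)$. Also $\eta_\iota\ge0$ on $\Omega$, and $\eta_\iota=1$ on the support of $\mu_\iota$.

For $\iota'=(j',l)$ and $\lambda=h_{j'}/h_j$, expanding the square gives
$$\Delta(\iota,\iota'):=E_{\iota'}-E_\iota+\langle A\mu_{\iota'},q_\iota-q_{\iota'}\rangle=h_j^2\big(\lambda^2\psi_l-\psi_k+2\langle\tilde c_k,\lambda\tilde b_l-\tilde b_k\rangle_Q\big).$$
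If $j=j'$ and $k\ne l$, the bracket is positive by (2). If $j\ne j'$, then $(\lambda-1)^2\ge\frac9{17}(1+\lambda^2)$, and the bracket is at least
$$\Psi\Big((\lambda-1)^2-\frac{\lambda^2+|\lambda|+2}{5}\Big)\ge\frac{\Psi}{34}(1+\lambda^2).$$
Thus $\Delta(\iota,\iota')\ge c(h_j^2+h_{j'}^2)$ for $\iota\ne\iota'$. It follows that, for some $\sigma>0$,
$$\Delta(\iota,\iota')\ge2\sigma|q_\iota-q_{\iota'}|^2.\tag{3}$$
By continuity, (3) also holds for the limit index $*$, with $\mu_*=\delta_\xi$ and $E_*=0$.

Taking the infimum over all indices, including $*$, define
$$D(q)=\inf_\iota\big[E_\iota+\langle A\mu_\iota,q-q_\iota\rangle-\sigma|q-q_\iota|^2\big],\qquad f(y)=\sup_q\big[D(q)-\langle q,y\rangle\big].$$
The function $D$ is finite and strongly concave. Hence $f$ is convex with a Lipschitz gradient, $f\ge D(0)$, and $D(q)=-f^*(-q)$.

By (3), $D(q_\iota)=E_\iota$. The $\iota$th term of the infimum gives $\|\mu_\iota\|_{\mathcal M}+f(A\mu_\iota)\le E_\iota$. By weak duality, $(\mu_\iota,q_\iota)$ is therefore optimal on every partition in state $\iota$. Likewise, $(\delta_\xi,q_*)$ is optimal on $\Omega$, with value $0$.

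Since $\eta_*=1-Q(z)$, every solution of $(\mathcal P)$ is $\alpha\delta_\xi$ with $\alpha\ge0$. For $e=(1,0,0)$, (3) gives $D(q_*+te)\ge t-2\sigma t^2$ for all real $t$. The objective at $\alpha\delta_\xi$ is thus at least $(1-\alpha)^2/(8\sigma)$, which forces $\alpha=1$. So the problem is regular.

In state $(j,k)$ the error is $4^{-j}D_k$, and the only local maximizer is $\varphi_j(c_k)$. Its value exceeds $1$ because $c_k\notin G_k$, and $\tilde c_k\ne0$ by (S). Lemma III.1 applies. ∎

### C. A Product Example

*Proof of Theorem II.2.* Put $K=250R$ and use $n$ pairs of coordinates $(u_i,v_i)$. On each pair, take the form
$$u^2+\tfrac14(v/K-u)^2.$$
Its determinant is $1/(4K^2)$ and its trace is at most $1.26$. Its condition number is therefore at most $(630R)^2$. Let $Q$ be the sum of these forms.

If $d$ is odd, give the last coordinate the weight $\lambda_{\max}$. In that coordinate, all blocks below are $[0,2]$, all centers are $7/12$, and all contact points are $1$. The bounds on $\kappa$ and $V$ follow.

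Take the $N=R^n$ blocks with $u_i\in[0,2]$ and $v_i\in[2m_i,2m_i+2]$, where $0\le m_i<R$. To each block, associate the point with $u_i=1$ and $v_i=2m_i+2$.

Choose $\zeta\in\mathbb R^n$ within $10^{-5}$ of $\frac1{12}\mathbf 1$ so that the numbers
$$|\tilde v/K-\tfrac13\mathbf 1-\zeta|^2\tag{4}$$
at the associated points are distinct. This excludes finitely many hyperplanes. Order the blocks by decreasing value of (4), and denote the associated points by $x_k$, with $v$-part $v_k$. Then $\omega_1=[0,2]^d$ and $\omega_{N+1}=[0,1]^d$.

Let the $v$-part of $c_k$ be that of the midpoint of $\omega_{k+1}$. Determine its $u$-part by
$$\tilde c_k^{\,v}/K-\tilde c_k^{\,u}=\zeta-\varepsilon v_k,$$
with $\varepsilon>0$ small. Each coordinate of $c_k^u$ is within $0.0081$ of $7/12$, so we have a cycle.

Consider the contribution of one pair to $Q(x-c_k)$. At integer points with $u\ne1$, it exceeds $0.33$. For $u=1$ and $0\le v\le2R$, it is below $0.23$ and decreases with $v$. Thus the associated point is the best integer point of its block, and it is better than every point of $2\mathbb Z^d$.

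Among the associated points, $Q(x-c_k)$ orders the candidates as (4) does, once $\varepsilon$ is small. Hence $x_k$ is a contact point at step $k$, and we take $\nu_k=\delta_{x_k}$.

With $\psi_k=(\varepsilon|v_k|^2-2\zeta\cdot v_k)/(4K)$, the left side of (2) equals $\varepsilon|v_l-v_k|^2/(4K)>0$. Each pair contributes $-5/144$ to $\langle\tilde c_k,\tilde x_l\rangle_Q$, with error below $0.003$. The extra coordinate, if present, contributes a negative constant. So (S) holds, and Lemma III.2 applies. ∎

### D. Steering, and Least Squares

The remaining examples share one quadratic form. Split the coordinates as
$$(u_0,u,v,y)\in\mathbb R^{d_0}\times\mathbb R^p\times\mathbb R^p\times\mathbb R^{p'},\qquad d_0\ge1,$$
and, for $K\ge1$ and $0<\delta\le1/3$, let
$$Q=|u_0|^2+\delta|u|^2+\delta^2K^{-2}\big(|v-Ku|^2+|y|^2\big).\tag{5}$$
Each pair $(u_i,v_i)$ has determinant $\delta^3/K^2$ and trace at most $3\delta$. Hence $\lambda_{\max}=1$ and $\kappa\le3K^2/\delta^2$.

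Let the *row* be the set of integer points with $u_0=\mathbf 1$, $u=\mathbf 1$, and all other coordinates in $[-K/8,K/8]$. Given a *target* $e$, a *pointer* $g$ and a vector $c^y$, all with coordinates in that interval, consider
$$c=\big(c^0,\ \mathbf 1+(g-e)/K,\ g,\ c^y\big),\qquad|c^0-\tfrac7{12}\mathbf 1|_\infty\le0.01.\tag{6}$$

**Lemma III.3.** *On the row,*
$$Q(x-c)=\mathrm{const}+\delta^2K^{-2}\big(|v-e|^2+|y-c^y|^2\big).\tag{7}$$
*If $\delta$ is small in terms of $p+p'$, every integer point with $(u_0,u)\ne\mathbf 1$ is strictly farther from $c$ in the metric $Q$ than every point of the row.*

*Proof.* Identity (7) follows by substitution. The $u$-coordinates of $c$ lie in $[3/4,5/4]$. Changing $(u_0,u)=\mathbf 1$ to another integer vector therefore increases the first two terms of (5), evaluated at $x-c$, by at least $\min(1/8,\delta/2)$. On the row, the last term is at most $\delta^2(p+p')/16$. ∎

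So the pointer selects the cell to be subdivided, while the target independently determines the contact points.

*Proof of Theorem II.3.* Take $p=1$, $p'=0$, $K=50R$, and a small absolute constant $\delta$. Then $V=K\delta^{-3/2}$, so $\kappa$ and $V$ obey the stated bounds.

Let $v_1,\dots,v_{N-1}$ be $2R+2,\,2R,\dots,1-R$, and let $v_N=-R$. Then $N\ge R$. The blocks are $[0,2]^{d-1}\times[v_k,v_k+2]$ for $k<N$, and $\omega_N=[0,2]^{d-1}\times[-R-1,1-R]$.

For real $v$, let $x(v)=(\mathbf 1,1,v)$, and define $c(v)$ by (6) with
$$e=-2R-v,\qquad g=v-\tfrac12,\qquad c^0=\tfrac7{12}\mathbf 1+(\theta\tilde v,0,\dots,0).$$
Write $\tilde x(v)=z_0+\tilde vz_1$ and $\tilde c(v)=w_0+\tilde vw_1$. The numbers $M_{ab}=-\langle w_a,z_b\rangle_Q$ satisfy
$$M_{00}=\frac{d_0}{36}+O(\delta),\quad M_{11}=\frac{\delta^2}{K^2},\quad M_{01}=O\Big(\frac{\delta^2}K\Big),\quad M_{10}=-\frac\theta3-\frac{2\delta+\delta^2}{3K},$$
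with absolute implied constants. Only $M_{10}$ depends on $\theta$. Choose $\theta=O(\delta/K)$ so that $M_{10}=M_{01}$. For small $\delta$, the matrix $M$ is positive definite, and the condition on $c^0$ in (6) holds at every $v_k$.

Put $x_k=x(v_k)$ and $c_k=c(v_k)$. These form a cycle. Indeed, $\omega_{N+1}=[0,1]^{d-1}\times[-R-1,-R]\subset\omega_N$, and $c_N$ has $u$-coordinate $1-1/(2K)$ and $v$-coordinate $-R-\frac12$. The target is at most $v_k-2$ for $k<N$, and equals $v_N$ for $k=N$. By Lemma III.3, $x_k$ is the unique point of $G_k$ nearest to $c_k$.

Rescale $Q$ so that $Q(z)\le1/2$ on $\Omega$, where $z$ is again the displacement from $\xi$. Since $M$ is symmetric and positive definite, there is an inner product $\Pi$ with $\Pi(z_a,\cdot)=-\langle w_a,\cdot\rangle_Q$ for $a=0,1$. To obtain it, complete $z_0,z_1$ to a basis and take the remaining diagonal block large. Write $\Pi(z,z')=\frac12Bz\cdot Bz'$.

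Use the measurement functions $(1-Q(z),Bz)$ and the data $b=(2,0)=A(2\delta_\xi)$. Then $\delta_\xi$ is optimal, with certificate $1-Q(z)$. Every solution is supported at $\xi$, and strict convexity fixes its amplitude. So the problem is regular.

In state $(j,k)$, put
$$z=h_j\tilde x_k,\qquad a=1-Q(z),\qquad\alpha=\frac{2a-1}{a^2+|Bz|^2},\qquad\beta=2-\alpha a.$$
Let $\mu=\alpha\delta_{\varphi_j(x_k)}$ and $q=b-A\mu$. The function $A^*q$ equals $1$ at $\varphi_j(x_k)$, and its value at displacement $z'$ is
$$\mathrm{const}-\beta\,Q\big(z'-(\alpha/\beta)h_j\tilde c_k\big).$$
As $j\to\infty$, both $\alpha$ and $\beta$ tend to $1$. For large $j$, the maximizer therefore lies in $\varphi_j(\operatorname{int}\omega_{k+1})$, at distance of order $2^{-j}$ from $\xi$, and $\varphi_j(x_k)$ is still its nearest vertex.

Thus $0\le A^*q\le1$ on the vertices, and $(\mu,q)$ satisfies the optimality conditions. The maximum of $A^*q$ exceeds $1$. The objective error is at least $\|\mu\|_{\mathcal M}-\int\eta_*\,d\mu=\alpha Q(z)$, which is of order $4^{-j}$. Lemma III.1 applies. ∎

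### E. Reusing the Steering Coordinates

The product example spends one coordinate $u_i$ to steer each coordinate $v_i$. We now steer only $O(\sqrt d)$ coordinates and reuse them at every level of a tree. The nesting is in the spirit of Klee and Minty [10].

*Proof of Theorem II.4.* Let $n=\lfloor\sqrt d\rfloor-2\ge3$. Use (5) with
$$v=(v',v'')\in\mathbb R^n\times\mathbb R^{n+1},\qquad y\in(\mathbb R^n)^n.$$
Then $d_0=d-(n+2)^2+2\ge2$. For a large integer $R$, put $F=2dR$ and $K=100dR$. Take $c^0=\frac7{12}\mathbf 1$ throughout, and let $\delta$ be small in terms of $d$.

**Step 1: An alphabet.** Let $m_0=\frac14\mathbf 1\in\mathbb R^n$. On $\{-2,-4,\dots,-2R\}^n$, the function $16|s-m_0|^2$ takes positive integer values at most $81nR^2$. By the pigeonhole argument of Behrend [11], this set contains points $s_1,\dots,s_{2M}$ equidistant from $m_0$, where
$$M=\lfloor R^{n-2}/(162n)\rfloor.$$
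Choose $e'\in(1/5,1/3)^n$ near $m_0$ so that the numbers $\theta_t=|s_t-e'|^2$ are distinct and within $1/8$ of one another. Number the points so that $\theta_1>\dots>\theta_{2M}$.

Put $s_0=0$ and $U_0=[0,2]^n$. For $t\ge1$, put $U_t=s_t+[-2,0]^n$ and $m_t=s_t-\frac14\mathbf 1$. Define
$$S(t,t')=\min\{|x-m_{t'}|^2:\ x\in U_t\cap\mathbb Z^n\}.$$
We use three facts.

- (a) The minimum is attained at $s_t$ if $t=t'$, $t=0$ or $t'=0$. Also, $s_t$ is the integer point of $U_t$ nearest to $e'$.
- (b) $S(t,0)$ is the same for all $t\ge1$.
- (c) $S(t,t')\ge S(t',t')+1/2$ for distinct $t,t'\ge1$.

The first two are immediate. For (c), every integer point other than $s_{t'}$ has squared distance at least $S(t',t')+1/2$ from $m_{t'}$. Moreover, $s_{t'}\notin U_t$, because $s_t$ is the unique point of $U_t$ nearest to $m_0$.

**Step 2: The blocks.** Consider the complete $M$-ary tree of height $n$. A node of depth $i$ is a word $t_1\dots t_i$ with letters in $\{1,\dots,M\}$, padded with zeros to length $n$.

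Walk around the tree depth first, taking children in increasing order and returning to the parent after each subtree. Omit the final return to the root, and number the visits $2,\dots,N$. Then $N\ge M^n$.

Give a visit the *label* $t$ if the next move goes down to child $t$. Give it the label $M+t$ if the next move goes up from a node with last letter $t$. Successive visits to one node have increasing labels.

For a visit $k$ of depth $i$, with node $(t_1,\dots,t_n)$ and label $\ell$, let
$$\omega_k=[0,2]^{d_0+p}\times U_\ell\times(I_0\times\dots\times I_n)\times(U_{t_1}\times\dots\times U_{t_n}).$$
Here $I_i=[2F+2,2F+4]$, and the other intervals are $[0,2]$. Let $x_k\in\omega_k$ be the row point with $v'=s_\ell$, $y=(s_{t_1},\dots,s_{t_n})$, $v''_i=2F+2$, and all other coordinates of $v''$ equal to $2$.

Finally, let $\omega_1=[0,2]^d$, and let $x_1$ be the row point with $v'=0$, $v''=2\cdot\mathbf 1$ and $y=0$. Regard this as a visit of depth $-1$, from which the walk moves down to the root. All the blocks are distinct.

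**Step 3: The centers.** Fix $k$. Let $t'=(t'_1,\dots,t'_n)$ be the next node of the walk, which is the root if $k=N$. Define $c_k$ by (6), with
$$c^y=(m_{t'_1},\dots,m_{t'_n}),\qquad e=\big(e',\,(F+2+\epsilon_i)_{i=0}^n\big),\qquad|\epsilon_i|<F.$$
For $k<N$, let $g$ be the $v$-part of the midpoint of $\omega_{k+1}$. For $k=N$, let $g=\frac18\mathbf 1$. In the latter case $g<e$ coordinatewise, so $c_N\in(0,1)^d$. We thus have a cycle for any choice of the $\epsilon_i$.

By (a), $x_1$ minimizes (7) on the row points of $\omega_1$. For a visit of depth $i\geq0$, with node $t$ and label $\ell$, define its *score* at step $k$ as
$$\theta_\ell+\sum_{r\le i}S(t_r,t'_r).$$
The minimum of (7) over the row points of its block, minus the value at $x_1$, equals $\delta^2K^{-2}(\text{score}-\Theta_i)$, where
$$\Theta_i=4F\epsilon_i+|e'|^2+\sum_{r\le i}S(0,t'_r).$$
Since $4F^2>9dR^2$, we can give each $\Theta_i$ any value in $[0,9dR^2]$. This range covers the following choices, in which $i_k$ is the depth of visit $k$.

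- For $0\le i\le i_k$, let $\Theta_i$ be the score of the latest visit of depth $i$ up to time $k$.
- If the next move goes down, let $\Theta_{i_k+1}$ be the score of visit $k+1$ plus $1/8$.
- Let all other $\Theta_i$ be zero.

We claim that every visit of depth $i$ up to time $k$ has score at least $\Theta_i$. This is clear when $\Theta_i=0$. Three cases remain.

*Case 1: $i\le i_k$ and $t'$ has depth at least $i$.* The latest visit of depth $i$ is to the depth-$i$ prefix of $t'$. Earlier visits to that node have smaller labels, hence larger scores. By (c), visits to other nodes have scores larger by at least $1/2-1/8$.

*Case 2: $i=i_k$ and the next move goes up.* Nodes that are not children of $t'$ are handled by (c). By (b), the children of $t'$ are compared by label alone. Visit $k$ has the largest label used by them so far.

*Case 3: $i=i_k+1$ and the next move goes down.* The node $t'$ has not yet been visited. By (c), all earlier visits of depth $i$ have scores at least $3/8$ above that of visit $k+1$.

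This proves the claim. By Lemma III.3 and (a), the contact points at step $k$ include $x_1$ and the points $x_l$ of the latest visits of depths $0,\dots,i_k$.

**Step 4: The measures.** Fix $l\ge2$. Let $l_0<\dots<l_{i_l}=l$ be the latest visits of depths $0,\dots,i_l$ at time $l$, and put $l_{-1}=1$. For $k<l$, let $i$ be the least index with $l_i>k$. We claim that
$$P_k(x_{l_0})=\dots=P_k(x_{l_{i-1}})=0,\qquad P_k(x_{l_i})<0.\tag{8}$$

After time $l_{i-1}$ and up to time $l$, the walk stays in the subtree of the node of visit $l_i$. Thus $l_0,\dots,l_{i-1}$ are also the latest visits of their depths at time $k$, which gives the equalities. Visit $k+1$ lies in that subtree, so by (a) the point $x_{l_i}$ attains the minimum of (7) in its block.

If $k=l_{i-1}$, then visit $k+1$ is the first visit to the node of $l_i$. The score of $l_i$ is then at most $\Theta_i-1/8$. If $k>l_{i-1}$, then $\Theta_i$ is the score of an earlier visit to the same node, which is strictly larger than that of $l_i$. This proves (8).

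Let $\pi_l$ be the probability measure proportional to $\sum_i\tau^i\delta_{x_{l_i}}$, and let $\pi_1=\delta_{x_1}$. By (8), for small $\tau>0$ there are $\varepsilon,C>0$ such that
$$\int P_k\,d\pi_l\le-\varepsilon\quad(k<l),\qquad\int P_k\,d\pi_l\le C\quad(\text{all }k,l).$$
We now choose multipliers as in Afriat's theorem [9]. For $\Lambda>1+C/\varepsilon$, set
$$\lambda_l=\Lambda^{l-N},\qquad\nu_l=(1-\lambda_l)\delta_{x_1}+\lambda_l\pi_l,\qquad D_l=-\varepsilon\lambda_l.$$
Since $P_k(x_1)=0$ for every $k$, we have $\int P_k\,d\nu_l=\lambda_l\int P_k\,d\pi_l$. For $k<l$, we have $D_l-D_k>-\varepsilon\lambda_l$. For $k>l$, we have $D_l-D_k\ge\varepsilon(\Lambda-1)\lambda_l>C\lambda_l$. Thus (M) holds.

All the $\nu_l$ are supported on the row, so $\langle\tilde c_k,\tilde b_l\rangle_Q=-d_0/36+O(d\delta)$. This gives (S).

Lemma III.2 now yields an $N$-slow run with $\kappa(H)\le C_dR^2$ and $N\ge M^n\ge c_dR^{n(n-2)}$. Finally,
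$$n(n-2)\ge(\sqrt d-3)(\sqrt d-5)\ge d-8\sqrt d.$$
Taking $R=\lfloor\sqrt{\kappa/C_d}\rfloor$ completes the proof. ∎

## References

[1] A. Flinth and P. Weiss. Iterative discretization of optimization problems related to superresolution. *Proc. SampTA*, 2019.

[2] A. Flinth, F. de Gournay and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. *Mathematical Programming*, 190:221–257, 2021.

[3] A. Flinth, F. de Gournay and P. Weiss. Grid is good. Adaptive refinement algorithms for off-the-grid total variation minimization. *Open Journal of Mathematical Optimization*, 6, article 3, 2025.

[4] K. Pieper and D. Walter. Linear convergence of accelerated conditional gradient algorithms in spaces of measures. *ESAIM: Control, Optimisation and Calculus of Variations*, 27, 2021.

[5] A. Hnatiuk and D. Walter. Lazifying point insertion algorithms in spaces of measures. arXiv:2508.03459, 2025.

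[6] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] E. M. Turan, J. Jäschke and R. Kannan. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219, 2023.

[8] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[9] S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8:67–77, 1967.

[10] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[11] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.
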